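\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Approximate Gaussian Elimination for Laplacians\\ -- Local, Sparse, or Accurate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that approximate Gaussian elimination in random order cannot be local, sparse and accurate at once. Suppose that a pivot with $d$ neighbors may create $kd$ fill edges, chosen in any way from the eliminated region around it. On some Laplacians, every such rule gives condition number $n^{\Omega(1/(k^2\log 2k))}$. If the rule is unbiased, as the tree-sampling rules used in practice are, then preconditioned conjugate gradient needs $n^{\Omega(1/(k\log 2k))}$ iterations. Conversely, an unbiased rule achieves condition number $n^{O(1/\sqrt k)}$ on every graph. So the best possible exponent is $k^{-\Theta(1)}$, and no constant $k$ gives a nearly linear time solver. We also show that the $\Theta(\log^2 n)$ edge splitting of Kyng and Sachdeva is necessary for their sampler.
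\end{abstract}

\section{Introduction}
A graph with positive edge weights has the Laplacian $L=\sum_{yz}w_{yz}(e_y-e_z)(e_y-e_z)^\top$. The quality of a preconditioner $Z$ for $L$ is measured by the condition number $\kappa(L,Z)$. This is the least ratio $b/a$ with $aL\preceq Z\preceq bL$ and $a>0$, or $\infty$ if there is none. Preconditioned conjugate gradient (PCG) solves $Lx=b$ to accuracy $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations.

\paragraph{Approximate Gaussian Elimination.}
Eliminating a vertex replaces its star by a clique on its neighbors. Kyng and Sachdeva~\cite{KS16} eliminate the vertices in random order and keep only a few samples from each clique. They obtain $\kappa=O(1)$ in time $O(m\log^3n)$ on a graph with $n$ vertices and $m$ edges, after first splitting every edge into $\Theta(\log^2n)$ copies. They left open whether a stronger concentration inequality would improve this bound.

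Practical implementations sample far less. The rule AC($k$) of Gao, Kyng and Spielman~\cite{GKS23} draws at most $k$ fill edges per neighbor of the pivot, and is run with $k=1$ or $2$. RCHOL~\cite{CLB21} uses the case $k=1$. The recent rules VAC~\cite{BKZ26} and CAST~\cite{CMG26} replace the clique by a random spanning tree, in CAST-2 after a local two-fold splitting. These solvers perform very well, but we know of no guarantee for them. Gao, Kyng and Spielman attribute their success to unbiasedness, connectivity, and the use of slightly more than one tree, and they suggest searching for better rules of this kind.

Can some rule with constant $k$ be proved to give a nearly linear time solver? The only obstruction we know in the literature is the \emph{Sachdeva star}, which defeats $k=1$ but not $k=2$ in the experiments of~\cite{GKS23}.

\paragraph{Our Results.}
For the random pivot order of~\cite{KS16}, the answer is no. A \emph{$k$-sparse local rule} works as follows (Section~\ref{sec:prelims} has the precise definition).
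\begin{quote}\ttfamily
for each vertex $v$, in random order:\\
\hspace*{1em}Inspect the connected eliminated region that contains $v$.\\
\hspace*{1em}Output any column supported on $v$ and its $d$ current neighbors.\\
\hspace*{1em}Delete $v$, and join at most $kd$ pairs of its neighbors.
\end{quote}
The rule may be biased, may remember everything about the region, and may use unlimited time. It is \emph{unbiased} if it outputs the current column and its fill has the true clique as its expectation. AC($k$) is an unbiased $k$-sparse local rule. So is any unbiased replacement of the clique by at most $k$ spanning trees on the distinct neighbors.

Throughout, $c$ and $C$ are positive absolute constants, $n$ is sufficiently large, and $Z$ is the matrix whose Cholesky factor the rule outputs. Our first theorem covers all rules.

\begin{theorem}\label{thm:all}
For every $k\ge1$ there is a random connected graph with $n$ vertices, $O(n)$ edges and weights in $[1/n,n^{11}]$ on which every $k$-sparse local rule has, with probability $1-o(1)$,
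\[\kappa(L,Z)\ \ge\ c\,n^{c/(k^2\log 2k)}.\]
\end{theorem}

A few outlying eigenvalues can make $\kappa$ large without slowing PCG. For unbiased rules we exclude this possibility and also improve the exponent.

\begin{theorem}\label{thm:pcg}
For every $k\ge 1$ there is a random connected graph with $n$ vertices, $O(n)$ edges and weights in $[1/n,n^{11}]$ on which every unbiased $k$-sparse local rule has the following property with probability $1-o(1)$. Let $T=c\,n^{c/(k\log 2k)}$. Either $\kappa(L,Z)=\infty$, or every polynomial $q$ of degree at most $T$ with $q(0)=1$ has $|q(\lambda)|>1/2$ at some nonzero eigenvalue $\lambda$ of $Z^+L$.

In the latter case $\kappa(L,Z)=\Omega(T^2)$. Moreover, for $b=L^{1/2}\xi$ with $\xi$ standard Gaussian, PCG started at $0$ has relative $L$-norm error at least $n^{-3}$ after $T$ iterations, with probability $1-o(1)$.
\end{theorem}

By averaging, each rule fails on some fixed graph. The exponent does have to decay polynomially in $k$.

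\begin{theorem}\label{thm:upper}
For every $k\ge C$ there is an unbiased $k$-sparse local rule that has $\kappa(L,Z)\le n^{C/\sqrt k}$ with probability at least $1-2/n$ on every connected graph.
\end{theorem}

Thus $k=O(\log^2n)$ suffices for a constant condition number. Even a polylogarithmic condition number requires $k\ge(\log n)^{1/2-o(1)}$, and for unbiased rules it requires $k=\Omega(\log n/(\log\log n)^2)$.

The original sampler of~\cite{KS16} never merges parallel edges, so it is not $k$-sparse. We treat it separately, and find that no concentration inequality can reduce its splitting.

\begin{theorem}\label{thm:ks}
There is a connected weighted multigraph with at most $n$ vertices and at most $n$ edges on which the algorithm \textsc{SparseCholesky} of~\cite{KS16}, run with any $\rho\le c\log^2n$ copies per edge, has $\kappa(L,Z)=\infty$ with probability $1-o(1)$.
\end{theorem}

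\paragraph{Technical Contributions.}
The first idea is to study the interpolation defined by the factor. Back substitution extends boundary values to the eliminated vertices, and $\kappa$ is at least the ratio of the true energy of this extension to the minimum energy. A sparse step must omit some clique edges, which raises the ratio by $1/\operatorname{poly}(k)$. Rescaling the pivots cannot repair this. We nest such steps so that the ratios multiply over $\log n/\log\operatorname{poly}(k)$ levels.

The second idea controls the random order. A long path of very heavy edges acts like one vertex that is eliminated late. While any of its vertices survives, the path also hides what lies beyond it. We use this to conceal the vector on which a step will be tested.

The third idea turns a large condition number into slow convergence. We add an edge that the rule sees only after all its approximations have been made. As the weight of this edge varies, the eigenvalues sweep out a set of large logarithmic measure, and no low-degree polynomial is small on such a set.

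\paragraph{Comparison to other Laplacian solvers.}
Sparse and accurate factorizations exist: the one in~\cite{KLPSS16} has $O(n)$ nonzeros and $\kappa=O(1)$. It uses global sparsification, with accuracy that increases from level to level. Our theorems show that a fixed local budget cannot replace these ingredients. Our graphs are built by recursive edge substitution, a standard device for lower bounds in metric embedding~\cite{NR03,LR10}. The proof of Theorem~\ref{thm:upper} combines the averaging over a random pivot from~\cite{KS16} with the partition theorem of Marcus, Spielman and Srivastava~\cite{MSS15}.

Our results have limits. The exponents in the upper and lower bounds do not match, and Theorem~\ref{thm:upper} makes no claim about running time. The hard graphs are weighted. We treat only the random order (the variant AC-random in~\cite{GKS23}), and not the degree-based order that~\cite{GKS23} uses by default.

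\paragraph{Comparison to Incomplete Cholesky Factorization.}
Theorem~\ref{thm:all} does not assume that a rule samples. It also covers modified incomplete Cholesky factorization~\cite{Gus78} in random order, with any local dropping and compensation strategy that keeps at most $kd$ fill entries per step.

\section{Preliminaries}\label{sec:prelims}
\paragraph{Laplacians and Elimination.}
The energy of a vector $x$ on a set $F$ of edges is $\en_F(x)=\sum_{yz\in F}w_{yz}(x_y-x_z)^2$. The conductance of a two-terminal network is its least energy when the terminals have values $0$ and $1$.

For a Laplacian $S$, let $(S)_v$ be the Laplacian of the edges at $v$. Let $c_v=S(:,v)/\sqrt{S(v,v)}$, or $c_v=0$ if $v$ is isolated. Then
\begin{equation}\label{eq:star}
(S)_v=c_vc_v^\top+C_v(S),
\end{equation}
where $C_v(S)$ is the Laplacian of a clique on the neighbors of $v$.

\paragraph{Clocks and Regions.}
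Give each vertex $v$ of the input graph $G$ private random bits and an independent \emph{clock} $u_v$, exponentially distributed with mean $1$. Vertices are eliminated in decreasing order of their clocks, which is a uniformly random order. We say that $w$ \emph{outlives} $v$ if $u_w<u_v$.

The \emph{region} $K(v)$ is the component of $v$ in the subgraph of $G$ induced on $\{w:u_w\ge u_v\}$. We write $\partial K$ for the set of vertices outside $K$ that have a neighbor in $K$. The \emph{view} of $v$ consists of $K(v)$, the clocks and bits of its vertices, and the edges of $G$ incident to it, with their weights and the names of their endpoints. A set $U$ is \emph{closed} if $K(v)\subseteq U$ for all $v\in U$. Regions are closed, and so are unions of closed sets.

\begin{definition}
A \textbf{$k$-sparse local rule} maintains a \emph{pattern} graph, initially $G$. When $v$ is eliminated and has $d$ pattern neighbors, the rule outputs a column $c_v$ supported on $v$ and these neighbors. It then deletes $v$ and joins at most $kd$ pairs of these neighbors. The column and the pairs are functions of the view of $v$. The result is $Z=\sum_vc_vc_v^\top$.

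The rule is \textbf{unbiased} if it also maintains a Laplacian $S$ supported on the pattern, initially $L$, as follows. It outputs the column in~\eqref{eq:star} and replaces $(S)_v$ by a Laplacian $\widehat C_v$ on the chosen pairs. The matrix $\widehat C_v$ is a function of the view, and its expectation over the bits of $v$ is $C_v(S)$.
\end{definition}

\begin{fact}\label{fact:local}
The pattern neighbors of $v$ at its elimination lie in $\partial K(v)$ and are determined by its view. If $U$ is closed and $w\notin U$, then $c_w$ vanishes on $U$.
\end{fact}
The first statement follows by induction along the order, because $y\in\partial K(w)$ implies $K(w)\subseteq K(y)$. The same implication gives the second.

We say that a \emph{breakdown} occurs at $v$ if $\one^\top c_v\ne0$, or if $c_v(v)=0$ and $v$ is not the last vertex. Any breakdown forces $\kappa=\infty$. Indeed, if some column has nonzero sum, then $Z\one\neq0$. Otherwise the last column is zero, and a zero pivot makes the later columns together with its own too few to give rank $n-1$.

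\paragraph{Partial Eliminations.}
Consider an unbiased rule, a closed set $U$, and an edge set $F$ that contains all edges incident to $U$. Let $S^U$ be the Laplacian of the edges of $F$ that avoid $U$, plus the fill edges created by vertices of $U$ that avoid $U$.

\begin{lemma}\label{lem:super}
Fix the graph and the clocks. Let $U\subseteq U'$ be closed, let $F$ contain all edges incident to $U'$, and let $x$ be a vector determined by the bits of $U$. Then $\E\,x^\top S^{U'}x\le\E\,x^\top S^Ux$.
\end{lemma}
\begin{proof}
Add the vertices of $U'\setminus U$ to $U$ in elimination order. The set stays closed. Adding $v$ changes the Laplacian by $\widehat C_v-C_v-c_vc_v^\top$. Neither $x$ nor any previously added vertex depends on the bits of $v$, so $\widehat C_v-C_v$ has conditional mean zero.
\end{proof}

\section{The Construction}\label{sec:construction}
Let $N$ be the least multiple of $8$ that is at least $C_0k$, where $C_0$ is a large constant. Put
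\[M=N^4,\qquad M'=MN/8,\qquad \eta=N^{-20},\qquad H=n^{11}.\]
An edge of weight $H$ is \emph{heavy}. A heavy path of length $\ell$ has $\ell$ vertices. We define two-terminal networks called \emph{links} by recursion. A link of level $0$ is one edge of weight $1$. Let $s_h$ be the number of interior vertices of a link of level $h$.

\paragraph{Gadgets.}
A gadget of level $h$ has terminals $+$ and $-$. Put $\ell=2N(s_h+1)$. The \emph{hub} is a heavy path of length $\ell$. We attach $N/2$ \emph{left} legs to one end of it and $N/2$ \emph{right} legs to the other end. Leg $i$ is the series connection
\[\text{(hub)}\ -\ \text{inner link}\ -\ \text{port}\ -\ \text{outer link}\ -\ \text{anchor}\ -\ \text{(terminal $\sigma_i$)}.\]
\begin{itemize}
\item Both links have level $h$. Their terminals are the ends of the adjacent heavy paths.
\item The \emph{port} is a heavy path. Its length is $\ell$ for Theorem~\ref{thm:all} and $4N\ell$ for Theorem~\ref{thm:pcg}.
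\item The \emph{anchor} is a heavy path of length $N\ell$. A heavy edge joins its last vertex to the terminal $\sigma_i$.
\item The sign vector $\sigma\in\{\pm1\}^N$ is uniformly random subject to $\sum_i\sigma_i=0$.
\end{itemize}
Different gadgets have independent signs, and vertex names do not depend on the signs. With $\Pi=I-\one\one^\top/N$, we have $\E\,\sigma\sigma^\top=\frac N{N-1}\Pi$.

\paragraph{Links.}
A \emph{stage} consists of $M$ gadgets of level $h$ in parallel. An \emph{array} consists of $M'$ stages in series, including their $M'+1$ junction vertices. A link of level $h+1$ is an array with a \emph{pad} at each end. A pad is a heavy path with $4/\eta$ times as many vertices as the array. Heavy edges attach it to the array at one end and to a terminal of the link at the other.

Suppose that the heavy edges are contracted and the level-$h$ links have conductance $1$. With terminal values $\pm1$, the harmonic potential of a gadget is $0$ on the hub, $\sigma_i/2$ on port $i$, and $\sigma_i$ on anchor $i$. We call this the \emph{ideal} potential. Its energy is $N/2$. So a gadget has conductance $N/8$, and a link of level $h+1$ again has conductance $1$. Without the contraction, a link with at most $n$ vertices has conductance in $[1/2,1]$, because a unit electrical flow sends at most $1$ through each of its $O(n)$ heavy edges.

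Counting vertices gives $s_{h+1}\le N^{36}(s_h+1)$, and a link has $O(s_h+1)$ edges. We use levels up to
\[h_*=\Big\lfloor\frac{\ln n}{160\ln N}\Big\rfloor,\qquad\text{so that}\qquad s_{h_*}+2\le n^{1/4}.\]
If $h_*=0$, Theorems~\ref{thm:all} and~\ref{thm:pcg} are trivial for small $c$. So we assume $h_*\ge1$, and in particular $n\ge M$. The final graphs are brought up to $n$ vertices by attaching a path of unit edges.

\paragraph{Sealed links.}
A link of positive level is \emph{sealed} if each pad contains a vertex that outlives the whole array. This fails with probability at most $\eta/2$. The \emph{core} of a sealed link is the region of the last array vertex to be eliminated. It contains the array, and its boundary is one vertex in each pad. A link of level $0$ is sealed and has an empty core.

The \emph{randomness} of a link or gadget means its signs, together with the clocks and bits of its interior vertices. It determines everything the rule does in the core of a sealed link.

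\begin{lemma}\label{lem:boot}
Let a property of links be determined by their randomness and hold at level $0$. Suppose it holds at level $h+1$ whenever the link is sealed, at most one of its level-$h$ links lacks the property, and a further event of probability at least $1-\eta/4$ occurs. Then it holds with probability at least $1-\eta$ at every level.
\end{lemma}
\begin{proof}
A link of level $h+1$ contains $2NMM'=N^{10}/4$ independent links of level $h$. By induction, two of them lack the property with probability at most $(N^{10}\eta/4)^2=\eta/16$. Finally, $\eta/16+\eta/2+\eta/4<\eta$.
\end{proof}

\section{Analysis of the Construction}\label{sec:analysis}
We prove Theorem~\ref{thm:all} in Section~\ref{sec:all}, and Theorem~\ref{thm:pcg} in Sections~\ref{sec:unbiased} and~\ref{sec:pcg}. The two lemmas about a single gadget are proved in Section~\ref{sec:gadget}, and the two lemmas about spectra in Section~\ref{sec:spectra}.

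\subsection{Interpolation Errors Multiply}\label{sec:all}
Here the ports have length $\ell$. Let $\Lambda_h=(1+\gamma/(2N^2))^h$, where $\gamma\in(0,1)$ is the absolute constant in Lemma~\ref{lem:gain} below. Note that $\Lambda_h\le n$.

Call a link of level $h$ with terminals $s,t$ \emph{good} if it is sealed and either a breakdown occurs in its core, or
\begin{equation}\label{eq:good}
\en_{\rm link}(x)\ge\Lambda_h(x_s-x_t)^2\qquad\text{for all $x$ with $c_v^\top x=0$ for every $v$ in the core.}
\end{equation}
Links of level $0$ are good.

\begin{lemma}\label{lem:gain}
For a gadget $\Gamma$ of level $h$ there is a random variable $X\in[0,1]$, determined by the randomness of $\Gamma$, with $\E X\ge\gamma/N$ and the following property. Suppose the $2N$ links of $\Gamma$ are good and no breakdown occurs at its interior vertices. Then every $x$ orthogonal to the columns of these vertices satisfies
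\[\en_\Gamma(x)\ge\frac{\Lambda_h}4\Big(\frac N2+X-n^{-2}\Big)(x_+-x_-)^2.\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We first apply Lemma~\ref{lem:boot} to goodness. The further event is that in every stage the $M$ independent variables $X$ sum to at least $M\gamma/(2N)$. By Hoeffding's inequality it fails with probability at most $M'\exp(-\gamma^2N^2/2)\le\eta/4$.

Suppose that this event holds, the link is sealed, at most one of its level-$h$ links is not good, and there is no breakdown in its core. Let $x$ be orthogonal to the columns of the core. In each stage, apply Lemma~\ref{lem:gain} to $M-1$ gadgets whose links are all good. The energy of the stage is at least the square of its potential drop times
\[\frac{\Lambda_h}4\Big(\frac{(M-1)N}2+\frac{M\gamma}{2N}-1-Mn^{-2}\Big)
=\Lambda_hM'\Big(1+\frac\gamma{N^2}-O(N^{-4})\Big).\]
The $M'$ stages are in series with two pads of total resistance at most $2n/H$. By the Cauchy--Schwarz inequality, \eqref{eq:good} holds with $\Lambda_{h+1}$. Hence a link of any level is good with probability at least $1-\eta$.

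Let $G$ consist of $\lfloor\sqrt n\rfloor$ independent links of level $h_*$ in series. With probability $1-o(1)$ one of them is good. Let $K$ be its core. We may assume that no breakdown occurs, since otherwise $\kappa=\infty$.

Let $x$ rise from $0$ to $1$ across this link with minimum energy, and be constant on each side of it. Then $x^\top Lx\le1$. By back substitution, change $x$ on $K$ to get a vector $\tilde x$ with $c_v^\top\tilde x=0$ for all $v\in K$. The other columns vanish on $K$ by Fact~\ref{fact:local}, so $\tilde x^\top Z\tilde x\le x^\top Zx$. If $aL\preceq Z\preceq bL$, then
\[a\Lambda_{h_*}\le a\,\tilde x^\top L\tilde x\le\tilde x^\top Z\tilde x\le x^\top Zx\le b.\]
So $\kappa\ge\Lambda_{h_*}\ge c\,n^{c/(k^2\log2k)}$.
\end{proof}

\subsection{Unbiased Rules Lose Conductance}\label{sec:unbiased}
From now on in this section the rule is unbiased and the ports have length $4N\ell$. A gadget is \emph{lucky} if some hub vertex outlives the interiors of all its $2N$ links, and each port has a vertex that outlives the whole hub. The first condition has probability at least $1/2$. Each port violates the second with probability less than $1/(4N)$. So a gadget is lucky with probability at least $1/4$.

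Links of level $0$ are \emph{orderly}. A link of level $h+1$ is orderly if it is sealed, at most one of its level-$h$ links is not orderly, and every stage has at least $M/8$ lucky gadgets. This depends only on the relative order of its interior vertices. By Hoeffding's inequality and Lemma~\ref{lem:boot}, a link is orderly with probability at least $1-\eta$.

Eliminating the core $K$ of a sealed link leaves a single fill edge between the two vertices of $\partial K$. We call its weight $\tilde g$ the \emph{residual weight}. It may be $0$, and at level $0$ we set $\tilde g=1$.

\begin{lemma}\label{lem:loss}
Let $B$ be a random $N\times N$ Laplacian, independent of $\sigma$, with $\E B\preceq\Pi$. Suppose $B$ always has at most $kN$ edges between left and right indices. Then
\[\E\min_y\big(y^\top By+\norm{y-\sigma}^2\big)\le\frac N2-\frac1{48}.\]
\end{lemma}

\begin{lemma}\label{lem:drift}
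Let $\theta=1-1/(400N)$. For any clocks that make a link of level $h$ orderly, $\E\tilde g\le\theta^h$. The expectation is over the signs and the bits.
\end{lemma}
\begin{proof}
We use induction on $h$, with the clocks fixed. Consider an orderly link of level $h+1$ with core $K$. We will find a closed set $U\subseteq K$ and a vector $x$ that is $0$ on one pad and its terminal, and $1$ on the other pad and its terminal. Taking $F$ to be the edges of the link, we have $\tilde g=x^\top S^Kx$. By Lemma~\ref{lem:super} it then suffices to bound $\E\,x^\top S^Ux$.

First consider a gadget whose links are all orderly, with terminal values $\pm1$. Put the cores of its links in $U$. Let $x$ be the ideal potential on the hub, ports and anchors, extended as a constant along the remaining part of each pad. Only the residual edges carry energy, so the expected energy is at most $\theta^hN/2$.

If the gadget is lucky, we can do better. Let $v_*$ be the hub vertex that is eliminated last, and add $K(v_*)$ to $U$. This region consists of the hub, the interiors of the inner links, and an initial segment of each port. Eliminating it leaves a Laplacian $A$ on the $N$ vertices of $\partial K(v_*)$, one in each port. We note three properties of $A$.
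\begin{enumerate}
\item It is independent of $\sigma$ and of the residual weights of the outer links.
\item It has at most $kN$ edges between left and right ports. Indeed, the region of any other vertex of $K(v_*)$ lies on one side of $v_*$, and $v_*$ has at most $N$ neighbors.
\item $\E A\preceq\theta^h\Pi$. To see this, fix $y\in\mathbb R^N$, and give port $i$ the value $y_i$ and the hub the mean $\bar y$. Apply Lemma~\ref{lem:super} to the edges incident to $K(v_*)$, passing from the cores of the inner links to $K(v_*)$. This gives $\E\,y^\top Ay\le\theta^h\sum_i(y_i-\bar y)^2$.
\end{enumerate}
Now give port $i$ the value $y_i$, where $y$ is the minimizer in Lemma~\ref{lem:loss} for $B=\theta^{-h}A$. Keep the value $\sigma_i$ on anchor $i$. The energy is $y^\top Ay+\sum_i\tilde g_i(y_i-\sigma_i)^2$, where $\tilde g_i$ is the residual weight of outer link $i$. Its expectation is at most $\theta^h(N/2-1/48)$.

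Finally, choose a stage outside which all level-$h$ links are orderly, and make $x$ constant on it. Give each other stage the drop $1/(M'-1)$, using shifted and scaled copies of the vectors above. At least an eighth of the gadgets in each stage are lucky, so
\[\E\,x^\top S^Ux\le\theta^h\,\frac{M'}{M'-1}\Big(1-\frac1{192N}\Big)\le\theta^{h+1}.\qedhere\]
\end{proof}

\subsection{From Lost Conductance to Slow Convergence}\label{sec:pcg}
Let $h=h_*$ and $\Delta=\ln(\theta^{-h}/64)$. Theorem~\ref{thm:pcg} is trivial when $\Delta$ is bounded, so we assume that $\Delta$ is large. A \emph{block} is a link of level $h$ with terminals $s,t$, together with an extra edge $st$ of weight $\beta$. We choose $\ln\beta$ uniformly from the interval $[\ln(8\theta^h),\ln(1/8)]$, which has length $\Delta$. The graph $G$ consists of $\lfloor n^{3/4}\rfloor$ independent blocks, whose vertices $t$ are joined in a path by unit edges.

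A block is \emph{active} if the following hold.
\begin{itemize}
\item Its link is orderly, $s$ outlives the interior of the link, and $t$ outlives $s$.
\item Eliminating the interior creates fill of weight $g_Z\le2\theta^h$ between $s$ and $t$.
\end{itemize}
Given clocks that satisfy the first condition, Lemmas~\ref{lem:super} and~\ref{lem:drift} give $\E g_Z\le\theta^h$. By Markov's inequality, a block is active with probability at least $n^{-1/2}/4$. Being active is independent of $\beta$, since no interior vertex of such a block has the edge $st$ in its view.

Consider an active block, and let $L_\beta$ and $Z_\beta$ be the principal submatrices of $L$ and $Z$ on its vertices other than $t$. This vertex set is closed, so only its own columns contribute to $Z_\beta$. When $s$ is eliminated, its only neighbor is $t$. Therefore
\begin{equation}\label{eq:pencil}
L_\beta=L_0+\beta e_se_s^\top,\qquad Z_\beta=Z_0+\beta e_se_s^\top,
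\end{equation}
where $L_0$ and $Z_0$ do not depend on $\beta$.

If $Z_\beta$ is singular, then $\kappa=\infty$. Otherwise
\begin{equation}\label{eq:det}
\det(Z_\beta^{-1}L_\beta)=D\,\frac{g+\beta}{g_Z+\beta},
\end{equation}
where $g\in[1/2,1]$ is the conductance of the link and $D>0$ does not depend on $\beta$.

We call the eigenvalues of $Z_\beta^{-1}L_\beta$ the \emph{spectrum of the block}. When $\kappa<\infty$, they are eigenvalues of $Z^+L$. Indeed, extend an eigenvector by zero to a vector $x$ on $G$. Then $Lx-\lambda Zx$ vanishes outside $t$ and sums to zero, so it is zero.

For $E\subseteq(0,\infty)$, let $\mu(E)=\int_E d\lambda/\lambda$.

\begin{lemma}\label{lem:sweep}
Fix all the randomness of an active block except $\beta$, and suppose $Z_\beta$ is nonsingular. If $E$ is a finite union of intervals with $\mu(E)\le0.3\Delta$, then the spectrum of the block lies in $E$ with probability at most $1/2$.
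\end{lemma}

\begin{lemma}\label{lem:poly}
If $q$ is a polynomial of degree at most $T$ with $q(0)=1$, then
\[\mu\{\lambda>0:|q(\lambda)|\le1/2\}\le40\ln(T+1).\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pcg}]
Let $T$ be the largest integer with $40\ln(T+1)\le0.3\Delta$. Then $c\,n^{c/(k\log2k)}\le T\le n^{1/8}$.

Suppose that $\kappa<\infty$, and that some $q$ of degree at most $T$ with $q(0)=1$ has $|q|\le1/2$ on the nonzero spectrum of $Z^+L$. The set $\{\lambda>0:|q(\lambda)|\le1/2\}$ is a union of at most $T$ intervals. Shrink each interval until its endpoints are eigenvalues of active blocks, and discard it if it contains none. The resulting set $E$ contains the spectra of all active blocks. By Lemma~\ref{lem:poly}, $\mu(E)\le0.3\Delta$.

The set $E$ is specified by a list of at most $2T$ pairs, each naming a block and the index of one of its eigenvalues. There are at most $(n+1)^{2T}$ such lists. Fix a list and condition on the blocks that it names. This determines $E$, and we may assume $\mu(E)\le0.3\Delta$. By Lemma~\ref{lem:sweep}, each other block independently has probability at least $n^{-1/2}/8$ of being active and either singular or having an eigenvalue outside $E$. Hence our supposition has probability at most
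\[(n+1)^{2T}\exp\big(-(\lfloor n^{3/4}\rfloor-2T)\,n^{-1/2}/8\big)=o(1).\]

A scaled Chebyshev polynomial of degree $\lceil\sqrt\kappa\,\rceil$ is at most $1/2$ in absolute value on the nonzero spectrum, so $\kappa=\Omega(T^2)$.

Finally, the error of PCG after $T$ iterations is $q(Z^+L)L^+b$ for some $q$ of degree at most $T$ with $q(0)=1$. Let $\xi_i$ be the coordinates of $\xi$ in an orthonormal eigenbasis of $L^{1/2}Z^+L^{1/2}$ on $\one^\perp$. They are independent standard Gaussians. The relative error is at least $\min_i|\xi_i|/(2\norm\xi)$, which exceeds $n^{-3}$ with probability $1-o(1)$.
\end{proof}

\section{Gadget Proofs}\label{sec:gadget}
\begin{proof}[Proof of Lemma~\ref{lem:gain}]
We find a column that is written before the signs are visible and that misses many legs. We then show that this column forces an interpolation error.

\emph{Finding the column.}
Let $v_*$ be the hub vertex that is eliminated last, let $\tau$ be its clock, and let $K=K(v_*)$. Let $\mathcal A$ be the following event:
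\begin{itemize}
\item $\tau\in[1/\ell,2/\ell]$;
\item $\partial K$ consists of exactly one vertex from each leg, lying in its port or its anchor;
\item at least $N/8$ left legs have this vertex in the port.
\end{itemize}
The first condition has probability $e^{-1}-e^{-2}$. Given such a $\tau$, three independent events together imply the other two conditions.
\begin{itemize}
\item All link interiors have clocks above $\tau$. They have at most $\ell$ vertices, so this has probability at least $e^{-2}$.
\item Every anchor has a clock below $\tau$. This has probability at least $1-Ne^{-N}$.
\item At least $N/8$ left ports have a clock below $\tau$. Each port does so independently with probability at least $1-1/e$, so this has probability at least $1/2$.
\end{itemize}
Thus $\Pr[\mathcal A]\ge c$.

Condition on a view of $v_*$ for which $\mathcal A$ holds. The clocks on $\partial K$ are then independent exponentials conditioned to be below $\tau$. The clocks beyond $\partial K$, and the signs $\sigma$, keep their original distribution.

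The vertex $v_*$ joins at most $kN$ pairs. So fewer than $4k\le N/16$ left vertices of $\partial K$ are joined by $v_*$ to more than $N/4$ right ones. Call the other left port vertices of $\partial K$ \emph{candidates}. There are at least $N/16$ candidates.

Let $p$ be the first vertex of $\partial K$ to be eliminated, and let $j$ be its leg. Let $\mathcal G$ be the event that $\mathcal A$ holds and, in addition:
\begin{enumerate}
\item $p$ is a candidate and $u_p\ge\tau/2$;
\item the rest of port $j$ beyond $p$, and the interior of outer link $j$, have clocks above $\tau$;
\item anchor $j$ has a clock below $\tau/2$.
\end{enumerate}
The identity of $p$ is uniform and independent of $u_p$. So these conditions have successive conditional probabilities at least $1/32$, $e^{-4}$ and $1/2$. Hence $\Pr[\mathcal G]\ge c$.

On $\mathcal G$, the set $\partial K(p)$ consists of $\partial K\setminus\{p\}$ and one vertex of anchor $j$. The view of $p$ contains no edge from an anchor to a terminal of $\Gamma$. So $\sigma$ is independent of $\mathcal G$ and of $c_p$ on $\mathcal G$.

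Apart from $v_*$, any earlier vertex $w$ with $p\in\partial K(w)$ has its region either in the left part of $K$ or inside leg $j$. Such a vertex cannot join $p$ to a right leg. Therefore $c_p$ vanishes on a set $J$ of at least $N/4$ right legs.

\emph{The column is wrong.}
Suppose that $\mathcal G$ holds and there is no breakdown at $p$. Let $a_i$ be the entry of $c_p$ in port $i$ and $b_i$ its entry in anchor $i$, with absent entries set to $0$. For $i\ne j$ at most one of the two is nonzero. Put
\[\alpha=\sum_ia_i,\qquad r_i=\frac{a_i}2+b_i+\frac\alpha{2N}.\]
Since $c_p$ sums to zero, $\sum_ir_i=0$.

We bound $c_p$ in terms of $r$. On $J$ we have $r_i=\alpha/(2N)$, so $|\alpha|\le4\sqrt N\norm r$. The entry in a leg $i\ne j$ has absolute value at most $2|r_i|+|\alpha|/N$, so these entries have Euclidean norm at most $6\norm r$. It follows that
\[|a_j|\le|\alpha|+6\sqrt N\norm r\le10\sqrt N\norm r,\qquad
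|b_j|\le|r_j|+\frac{|a_j|}2+\frac{|\alpha|}{2N}\le6\sqrt N\norm r.\]
Hence $0<\norm{c_p}^2\le200N\norm r^2$. Define
\[X=\frac{(r^\top\sigma)^2}{200N\norm r^2}\in[0,1].\]
Set $X=1$ if $\mathcal G$ holds and a breakdown occurs at $p$, and set $X=0$ outside $\mathcal G$. Since $r\perp\one$, we have $\E_\sigma(r^\top\sigma)^2\ge\norm r^2$. Thus $\E X\ge\Pr[\mathcal G]/(200N)\ge\gamma/N$ for an absolute constant $\gamma$.

\emph{The energy.}
Let $x$ be as in the lemma. The columns sum to zero, so we may shift and scale $x$ to have $x_\pm=\pm1$. (The case $x_+=x_-$ is trivial.) We may also assume $\en_\Gamma(x)\le\Lambda_hN$, since otherwise we are done.

By Cauchy--Schwarz, $x$ then varies by at most $\zeta=\sqrt{n\Lambda_hN/H}\le n^{-4}$ along the hub, along each port, and along each anchor together with its terminal. Let $z$ be the value of $x$ at a hub vertex, and let $\sigma_i/2+\varepsilon_i$ be its value at a vertex of port $i$.

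The links are good, so $\en_\Gamma(x)/\Lambda_h$ is at least the sum of their squared drops. In particular this sum is at most $N$. Replacing the values at the terminals of the links by $z$, $\sigma_i/2+\varepsilon_i$ and $\sigma_i$ changes the sum by $O(N\zeta)$. Using $\sum_i\sigma_i=0$, we get
\begin{align*}
\frac{\en_\Gamma(x)}{\Lambda_h}&\ge\sum_i\Big(\Big(\frac{\sigma_i}2+\varepsilon_i-z\Big)^2+\Big(\varepsilon_i-\frac{\sigma_i}2\Big)^2\Big)-O(N\zeta)\\
&=\frac N2+\sum_i\big((\varepsilon_i-z)^2+\varepsilon_i^2\big)-O(N\zeta).
\end{align*}
This proves the lemma outside $\mathcal G$. On $\mathcal G$, the equation $c_p^\top x=0$ gives
\[|a^\top\varepsilon+r^\top\sigma|\le\zeta\sqrt{N+1}\,\norm{c_p}.\]
Therefore
\[\norm\varepsilon\ge\frac{|r^\top\sigma|}{\norm{c_p}}-\zeta\sqrt{N+1}\ge\sqrt X-\zeta\sqrt{N+1}.\]
So $\en_\Gamma(x)/\Lambda_h\ge N/2+X-O(N\zeta)$, and the error term is less than $n^{-2}$.
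\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
The minimum equals $\sigma^\top B(I+B)^{-1}\sigma$. Let $\lambda_1,\dots,\lambda_{N-1}$ be the eigenvalues of $B$ on $\one^\perp$. The expectation over $\sigma$ is $\frac N{N-1}\sum_i\frac{\lambda_i}{1+\lambda_i}$, and
\[\frac\lambda{1+\lambda}=\frac12+\frac{\lambda-1}4-\frac{(\lambda-1)^2}{4(1+\lambda)}.\]
The linear terms have nonpositive total expectation, because $\E\tr B\le N-1$.

It remains to show that $\sum_i(\lambda_i-1)^2/(1+\lambda_i)\ge1/12$ always holds. This is clear if some $\lambda_i\ge2$. Otherwise the sum is at least $\norm{B-\Pi}_F^2/3$. At least $N^2/4-kN\ge N^2/8$ left--right pairs are not edges of $B$, and each contributes $2/N^2$ to $\norm{B-\Pi}_F^2$. So this squared norm is at least $1/4$.
\end{proof}

\section{Spectral Analysis}\label{sec:spectra}
\subsection{Sweeping the Spectrum}
\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
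Let $\lambda_i(\beta)$ be the sorted eigenvalues of the block. They are positive Lipschitz functions on the range of $\beta$.

By~\eqref{eq:pencil}, for each fixed $\lambda$ the function $\beta\mapsto\det(L_\beta-\lambda Z_\beta)$ is affine. It vanishes identically for only finitely many $\lambda$. Any other $\lambda$ is an eigenvalue for at most one $\beta$. It is then a simple eigenvalue: otherwise some eigenvector would vanish at $s$, and so would be an eigenvector for all $\beta$.

Let $W$ be the set of $\beta$ for which the spectrum lies in $E$. The change of variables formula and~\eqref{eq:det} give
\[\mu(E)\ge\int_W\sum_i\Big|\frac{d\ln\lambda_i}{d\beta}\Big|\,d\beta
\ge\int_W\Big(\frac\beta{g_Z+\beta}-\frac\beta{g+\beta}\Big)\frac{d\beta}\beta\ge\frac35\,\mu(W).\]
The last step uses $4g_Z\le\beta\le g/4$. Hence $\mu(W)\le\Delta/2$.
\end{proof}

\subsection{Sublevel Sets of Polynomials}
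Lemma~\ref{lem:poly} is in the spirit of Beurling's minimum modulus estimates~\cite{Beu33}. We give a direct proof.

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Replacing each root of $q$ by its modulus does not increase $|q|$ on $(0,\infty)$. So we may assume $q(x)=\prod_j(1-x/z_j)$ with $0<z_1\le z_2\le\cdots$. Put
\[\nu(x)=\sum_j\frac x{x+z_j},\qquad \phi(y)=\ln\Big|\frac{1+y}{1-y}\Big|.\]
If $|q(x)|\le1/2$, then
\[\sum_j\phi(x/z_j)\ge\ln2+\sum_j\ln(1+x/z_j)\ge\tfrac12+\nu(x).\]
The measure in question is therefore at most
\[\sum_j\int_0^\infty\frac{\phi(x/z_j)}{\nu(x)+1/2}\,\frac{dx}x.\]
We split each integral according to whether $x/z_j\in[1/2,2]$.

For $y\notin[1/2,2]$ we have $\phi(y)\le5y/(1+y)^2$. The sum of $y/(1+y)^2$ over $y=x/z_j$ equals $x\nu'(x)$. So these parts contribute at most
\[5\int_0^\infty\frac{\nu'(x)}{\nu(x)+1/2}\,dx\le5\ln(2T+1).\]
For $x/z_j\in[1/2,2]$ we have $\nu(x)\ge j/3$. Since $\int_0^\infty\phi(y)\,dy/y=\pi^2/2<5$, these parts contribute at most $15\sum_{j\le T}1/j$. The total is at most $40\ln(T+1)$.
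\end{proof}

\begin{thebibliography}{KLPSS16}
\bibitem[Beu33]{Beu33} A.~Beurling. \emph{\'Etudes sur un probl\`eme de majoration}. Thesis, Uppsala, 1933.
\bibitem[BKZ26]{BKZ26} Y.~Baumann, R.~Kyng, G.~Z\"ocklein. VAC: A volume-sampling-based elimination rule for approximate Cholesky factorization. arXiv:2609.20241, 2026.
\bibitem[CLB21]{CLB21} C.~Chen, T.~Liang, G.~Biros. RCHOL: Randomized Cholesky factorization for solving SDD linear systems. \emph{SIAM J. Sci. Comput.}, 2021.
\bibitem[CMG26]{CMG26} M.~Chaitanya, C.~Musco, A.~Gionis. CAST: Canonical approximate Schur tree for approximate Cholesky on graphs. arXiv:2609.09255, 2026.
\bibitem[GKS23]{GKS23} Y.~Gao, R.~Kyng, D.~A.~Spielman. Robust and practical solution of Laplacian equations by approximate elimination. arXiv:2303.00709, 2023.
\bibitem[Gus78]{Gus78} I.~Gustafsson. A class of first order factorization methods. \emph{BIT}, 1978.
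\bibitem[KLPSS16]{KLPSS16} R.~Kyng, Y.~T.~Lee, R.~Peng, S.~Sachdeva, D.~A.~Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. \emph{STOC}, 2016.
\bibitem[KS16]{KS16} R.~Kyng, S.~Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. \emph{FOCS}, 2016. arXiv:1605.02353.
\bibitem[LR10]{LR10} J.~R.~Lee, P.~Raghavendra. Coarse differentiation and multi-flows in planar graphs. \emph{Discrete Comput. Geom.}, 2010.
\bibitem[LT76]{LT76} E.~H.~Lieb, W.~Thirring. Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities. In \emph{Studies in Mathematical Physics}, Princeton, 1976.
\bibitem[MSS15]{MSS15} A.~Marcus, D.~A.~Spielman, N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 2015.
\bibitem[NR03]{NR03} I.~Newman, Y.~Rabinovich. A lower bound on the distortion of embedding planar metrics into Euclidean space. \emph{Discrete Comput. Geom.}, 2003.
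\end{thebibliography}

\appendix
\section{A Rule with Condition Number $n^{O(1/\sqrt k)}$}
We use two published results.
\begin{itemize}
\item If $\sum_ia_ia_i^\top=I$ and $\norm{a_i}^2\le\alpha$ for all $i$, then the indices can be split into two sets so that each partial sum has norm at most $(1/\sqrt2+\sqrt\alpha)^2$~\cite{MSS15}.
\item If $A,B\succeq0$ and $p\ge1$, then $\tr(A^{1/2}BA^{1/2})^p\le\tr A^pB^p$~\cite{LT76}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The rule.}
Let $Q=C_v(S)$ be a clique on $d\ge2$ vertices. The \emph{leverage} of an edge is its weight times the effective resistance between its endpoints in $Q$. The leverages sum to $d-1$. Choose $r$ so large that $\alpha=2^{-r}\cdot8/k$ is below every leverage. Split the edges into parallel pieces with leverages in $[\alpha/2,\alpha]$.

Now repeat the following $r$ times: partition the current pieces by~\cite{MSS15}, keep one of the two parts uniformly at random, and double its weights. As long as the current matrix is within a factor $2$ of $Q$, round $i$ changes it spectrally by a factor $1\pm O(\sqrt{2^i\alpha})$. These errors sum to $O(1/\sqrt k)$, so for $k\ge C$ the proviso always holds. The result $\widehat Q$ satisfies
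\[\E\widehat Q=Q,\qquad(1-\delta)Q\preceq\widehat Q\preceq(1+\delta)Q,\qquad\delta=O(1/\sqrt k)\le1/2.\]
Each surviving piece has leverage at least $4/k$, and their total is at most $2(d-1)$. So at most $kd$ pieces survive. This is the standard repeated halving argument, and we take $\widehat C_v=\widehat Q$.

\emph{The analysis.}
Let $S_t$ be the Laplacian after $t$ steps, and let $Z_t$ be $S_t$ plus the terms $c_vc_v^\top$ output so far. We work on $\one^\perp$ and normalize by $L$, so that $Z_0=I$. For the next pivot $v$, put $Y=Z_t^{-1/2}(S_t)_vZ_t^{-1/2}$. Then $0\preceq Y\preceq I$. As in~\cite{KS16}, the pivot is uniform and every edge lies in two stars, so $\E Y\preceq\frac2{n-t}I$. Since $C_v(S_t)\preceq(S_t)_v$,
\[Z_t^{1/2}(I-\delta Y)Z_t^{1/2}\preceq Z_{t+1}\preceq Z_t^{1/2}(I+\delta Y)Z_t^{1/2}.\]
Let $p=1/\delta$. For $y\in[0,1]$, convexity shows that $(1+\delta y)^p$ and $(1-\delta y)^{-p}$ are both at most $1+3y$. The trace inequality then gives, conditionally on the first $t$ steps,
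\[\E\tr Z_{t+1}^{\pm p}\le\Big(1+\frac6{n-t}\Big)\tr Z_t^{\pm p}.\]
Multiplying over $t=0,\dots,n-2$ gives $\E\tr Z^{\pm p}\le n^7$. With probability at least $1-2/n$ both traces are at most $n^8$, and then $\kappa\le n^{16\delta}$.
\end{proof}

\section{The Splitting in \textsc{SparseCholesky} Is Necessary}
The algorithm of~\cite{KS16} first splits each edge into $\rho$ equal copies. At a pivot with $D$ incident multi-edges, it performs $D$ independent trials. Each trial picks an incident multi-edge $e_1$ with probability proportional to its weight, and an incident multi-edge $e_2$ uniformly. If their far endpoints differ, it joins them by a multi-edge whose resistance is the sum of the resistances of $e_1$ and $e_2$.

We show that the copies of one edge can behave like a critical branching process that runs for $\Theta(\log n)$ generations.

\begin{proof}[Proof of Theorem~\ref{thm:ks}]
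Let $m=\lfloor(n/4)^{1/9}\rfloor$ and $B=m^4$. A block is a path $s,v_1,\dots,v_m,t$. The edge $sv_1$ has weight $1$. Every other consecutive pair is joined by a \emph{bundle} of $B$ parallel edges, each of weight $m^3$. Take $m^4$ blocks, and join their vertices $t$ in a path. Suppose $\rho\le(\ln m)^2/32$.

Call $v_j$ a \emph{record} if it outlives $v_1,\dots,v_{j-1}$. The number $T$ of records has mean $\sum_{j\le m}1/j$, and its variance is at most its mean. So with probability at least $c/m^2$, both $s$ and $t$ outlive all the $v_j$ and $T\ge(\ln m)/2$. Fix such an order. The block remains a path throughout. Records are eliminated at the end next to $s$, and every other $v_j$ is eliminated between two bundles.

All multi-edges in a bundle that spans $i$ original steps have weight $m^3/(\rho i)$. When two bundles of sizes $b_1,b_2$ are merged, the size of the new bundle is binomial. Its mean is a weighted harmonic mean of $b_1$ and $b_2$, and so is at least $\min(b_1,b_2)$. By the Chernoff bound, each merge keeps at least a fraction $1-1/(4m)$ of this minimum, except with probability $e^{-B/(64m^2)}$. Hence, except with probability $o(1/m)$, every bundle has size at least $B/2$ throughout.

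Now suppose a record is eliminated, with $a$ multi-edges to $s$ and a bundle of size $b$ on its other side. Let $f$ be the fraction of its weight that goes to $s$. Multi-edges at $s$ have weight at most $1/\rho$, so $fb\le\zeta a$ with $\zeta=m^{-2}$. The new number $a'$ of multi-edges at $s$ is binomial with $a+b$ trials and success probability $\pi$, where
\[(a+b)\pi=(1-f)a+fb\le(1+\zeta)a.\]
By the maximal inequality for supermartingales, this number ever exceeds $B/8$ with probability $O(\rho/B)=o(1/m)$.

Call the run \emph{exceptional} once a bundle has size below $B/2$, or $s$ has more than $B/8$ multi-edges. Until then we have $\pi\le1/2$. So for $z\in[0,1]$,
\[\E z^{a'}=(1-\pi(1-z))^{a+b}\ge\Big(\frac{1+z}2\Big)^{2(a+b)\pi}\ge\Big(\frac{1+z}2\Big)^{2(1+\zeta)a}.\]
Define $z_0=0$ and $z_{r+1}=((1+z_r)/2)^{2(1+\zeta)}$. Let $a_j$ be the number of multi-edges at $s$ after $j$ records. The process $z_{T-j}^{a_j}$, replaced by $1$ once the run is exceptional, is a submartingale. Here $0^0=1$. Therefore
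\[\Pr[\,a_T=0\text{ or the run is exceptional}\,]\ge z_T^\rho.\]

The numbers $y_r=1-z_r$ satisfy $y_{r+1}\le(1+\zeta)(y_r-y_r^2/4)$. By induction, $y_r\le(1+\zeta)^r\cdot4/(r+4)$, so $y_T\le8/T$. It follows that $z_T^\rho\ge e^{-16\rho/T}\ge1/m$.

So in each block, independently and with probability at least $c/m^3$, the vertex $s$ loses all its edges while $t$ is still present. With probability $1-o(1)$ this happens in one of the $m^4$ blocks. The remaining graph is then disconnected, so $Z$ has rank at most two less than its dimension, and $\kappa=\infty$.
\end{proof}

\end{document}
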